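# The Price of Confidence: How Precisely Must Equivalence Verifiers Approximate Softmax?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network (NN) is δ-Top-1 equivalent to a reference NN if it reproduces every classification that the reference makes with softmax confidence at least δ. Verifiers replace the confidence condition by linear constraints and may then fail to prove a true property. We ask whether a sufficiently fine relaxation always avoids this loss, and how large it must be. For ReLU NNs with rational weights and rational δ ∈ (1/2, 1), we show that every true instance is proved by a rational polyhedron of exponential size, and that every false instance has a rational counterexample of exponential size. Exponential size is necessary in both cases, without any complexity assumption, already for affine NNs that differ in one bias. We also determine the complexity of the property, which was known to be coNP-hard: for every fixed δ it is complete for $\mathsf{coNP}^{\mathsf{PosSLP}}$. The lower bounds rest on a construction that evaluates an arithmetic circuit in the maximal confidence of a single softmax.

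## 1 Introduction

A pruned classifier rarely has the same decision boundary as the NN it was derived from. Teuber, Kern, Janzen and Beckert [22] therefore proposed to require agreement only where the reference NN is confident. They proved that this property, δ-Top-1 equivalence, is coNP-hard, and noted that softmax obstructs their argument for membership in coNP. Their verifier encloses the confident outputs in one polyhedron. This enclosure loses information: on ten queries of their particle physics benchmark, only spurious counterexamples are found.

One may try to remove the loss by adding constraints. It is not clear that this ever succeeds, since the confident outputs form a curved set which the reachable outputs might touch. This leads to our question: *does every true instance have a piecewise-linear relaxation of softmax that proves it, and how large must that relaxation be?*

**Contribution.** For rational δ ∈ (1/2, 1) we obtain the following results.

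- **(C1)** Such a relaxation always exists, because touching is impossible. Relaxations and rational counterexamples of size $2^{\mathrm{poly}(N)}$ suffice for instances of size $N$ (Theorems 1 and 2).
- **(C2)** Up to a known integer, the value of an arithmetic circuit with bounded intermediate results is the minimum of one sum of monomials with coefficient 1 (Theorem 3).
- **(C3)** Relaxations and rational counterexamples can require size $2^{N^{\Omega(1)}}$. The bound is unconditional and covers relaxations that are tailored to the instance and use disjunctions and auxiliary variables (Theorem 4).
- **(C4)** δ-Top-1 equivalence is $\mathsf{coNP}^{\mathsf{PosSLP}}$-complete. It is therefore decidable in polynomial space, and it lies in coNP if and only if PosSLP ∈ NP (Theorem 5).

The NNs in (C3) and (C4) differ in a single output bias. Thus even exact knowledge of $f_1-f_2$, the quantity that differential verification bounds, does not remove the difficulty.

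**Related Work.** Confidence-based verification was proposed by Athavale et al. [2], who approximate softmax piecewise linearly, and was recently combined with differential zonotopes for global robustness [3]. Other works give tangent relaxations [18], convex bounds [24], and exact optimization of softmax over boxes [19]. We know of no earlier completeness theorem or size lower bound for relaxations of the confidence condition. Linear specifications of ReLU NNs are coNP-complete [13, 20]. With several smooth activations available, verification is equivalent to Tarski's open exponential function problem [11]. The general decision procedure for the real exponential field covers our problem but depends on Schanuel's conjecture [14].

Maximizing a confidence over a polytope is a geometric program [7]. Exact PosSLP-hardness is known for semidefinite programs [21] and for monotone polynomial systems [8], and the latter gives hardness for geometric programs with many constraints. From [8] we take the idea of carrying each value together with its complement. Those reductions use a nonlinear constraint for every gate. We have just one nonlinear constraint, cannot choose its coefficients freely, and must hit a prescribed threshold.

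Our upper bounds combine known tools. An exponential change of variables was used for shallow sigmoid NNs by Ivanov et al. [12]. Transcendence measures were combined with real algebraic decision procedures by Gallego-Hernández and Mansutti [9]. We also use the arithmetic-geometric mean [5, 6], the simulation of Newton's method with a PosSLP oracle [1], and a bound on weighted least squares that is independent of the weights [23].

**Overview.** Section 2 fixes the definitions. Section 3 shows that linear relaxations suffice. Section 4 contains the main construction, from which Sections 5 and 6 derive the lower bounds. Full proofs are in Appendix A.

## 2 Background

We consider feed-forward ReLU NNs $f_1,f_2:\mathbb R^I\to\mathbb R^O$, $O\ge2$, with rational parameters and an affine last layer that outputs the logits. An *instance* consists of $f_1,f_2$, a bounded polytope $Y$ given by rational inequalities, and a rational $\delta\in(1/2,1)$. Its bit length is $N$. We abbreviate
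$$\rho=\frac{1-\delta}{\delta}\in(0,1),\qquad \tau_m=2^{-2^m}.$$

**Definition 1 (δ-Top-1 Equivalence [22]).** A *counterexample* is an $\mathbf x\in Y$ such that $\mathrm{softmax}_k(f_1(\mathbf x))\ge\delta$ and $f_2(\mathbf x)_j>f_2(\mathbf x)_k$ for some $k,j$. The instance is *true* if it has no counterexample.

Let $\mathbf u^{(k)}(\mathbf x)=(f_1(\mathbf x)_j-f_1(\mathbf x)_k)_{j\ne k}$ and $F(\mathbf u)=\sum_j e^{u_j}$. Class $k$ has confidence at least δ exactly when $\mathbf u^{(k)}(\mathbf x)$ lies in the convex set $K=\{\mathbf u\mid F(\mathbf u)\le\rho\}$.

**Definition 2 (Relaxation).** Let $\mathcal B_k$ be the smallest axis-parallel box containing $\mathbf u^{(k)}(Y)$. A *relaxation* consists of sets
$$Q_k=\{\mathbf u\mid\exists\mathbf w\ \varphi_k(\mathbf u,\mathbf w)\}\supseteq K\cap\mathcal B_k,$$
where each $\varphi_k$ is built from non-strict rational linear inequalities with ∧ and ∨. Its *size* is the total bit length of these formulas. It *proves* the instance if no $\mathbf x\in Y$ and $k,j$ satisfy both $\mathbf u^{(k)}(\mathbf x)\in Q_k$ and $f_2(\mathbf x)_j>f_2(\mathbf x)_k$.

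This covers polyhedra, linear programs with auxiliary real or binary variables, and additional ReLU layers. The NNs themselves are treated exactly. The relaxation of [22] is $\{\mathbf u\mid\max_j u_j\le\ln\rho\}$, with $\ln\rho$ rounded up.

**Circuits.** A *circuit* is a sequence of gates, each of which is an input, a dyadic constant, or the sum, difference or product of two earlier gates. The last gate is the output. A *bounded circuit* has no inputs and comes with an integer $B$ that bounds the absolute values of all its gates. Its size includes the bit lengths of $B$ and of the constants.

PosSLP asks whether an input-free circuit built from the constant 1 has a positive output. It lies in the counting hierarchy [1] and is not known to lie in NP. By tracking numerators and denominators, a PosSLP oracle can also compare numbers given by circuits with division.

We need two published bounds and one consequence of classical algorithms.

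**Proposition 1 (Quantifier Elimination [4, Thm. 14.16]).** Let Φ be a Boolean combination of sign conditions on integer polynomials of degree at most $d\ge2$ with $b$-bit coefficients. Then $\{\theta\in\mathbb R\mid\exists\mathbf X\in\mathbb R^k\ \Phi(\theta,\mathbf X)\}$ is described by sign conditions on univariate integer polynomials of degree $d^{O(k)}$ with coefficients of $b\,d^{O(k)}$ bits.

**Proposition 2 (Approximation Measures [16, Thms. 3 and 4]).** Let α be a real algebraic number of degree $d$, and let $L\ge3$ bound the sum of the absolute values of the coefficients of its minimal polynomial. Then
$$|e-\alpha|\ge\exp\big(-76000\,d^2(\ln L+d)\big).$$
If $d=1$, then also $|\ln2-\alpha|\ge L^{-151000}$.

**Lemma 1 (Short Circuits for exp, after [5, 6]).** In time $\mathrm{poly}(m)$ one can compute a circuit $E_m$ with one input and an integer $B$ such that, for all $z\in[1,2]$, every gate has absolute value at most $B$ and $|E_m(z)-e^z|\le\tau_m$.

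We prove this bounded, division-free form in Appendix A.1.

## 3 Completeness of Linear Relaxations

A *case* consists of activation patterns for both NNs and two classes $k\ne j$. The patterns, read as non-strict inequalities, define a polytope in $Y$ on which both NNs are affine. Let $C$ be its part with $f_2(\mathbf x)_j\ge f_2(\mathbf x)_k$, and let $C^\circ$ be the part where this inequality is strict. The case is *live* if $C^\circ\ne\emptyset$, and then $C^\circ$ is dense in $C$. For a live case we put
$$U=\mathbf u^{(k)}(C),\qquad v=\min_{\mathbf u\in U}F(\mathbf u).$$
The polytope $U$ touches $K$ if $v=\rho$. This cannot happen (proof in Appendix A.2):

**Theorem 1 (No Ties).** There is a polynomial $q$ such that every live case of every instance satisfies $|v-\rho|\ge\gamma:=\tau_{q(N)}$.

*Proof Sketch.* Replace the base $e$ of softmax by a variable θ. A confidence above 1/2 increases strictly with θ, so at most one base gives a tie. That base is algebraic, and Proposition 2 separates it from $e$.

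The assumption δ > 1/2 matters here. For the logits $(0,x,-x)$, the maximal confidence of the first class is exactly 1/3.

**Theorem 2 (Completeness).** Every true instance is proved by a relaxation of size $2^{\mathrm{poly}(N)}$ in which each $Q_k$ is a polyhedron. Every false instance has a rational counterexample with $2^{\mathrm{poly}(N)}$ bits.

The polyhedra consist of rounded inequalities
$$\mathbf p\cdot\mathbf u\le\ln\rho-\mathrm{Ent}(\mathbf p),\tag{1}$$
where $\mathbf p$ is a probability vector and $\mathrm{Ent}(\mathbf p)=-\sum_j p_j\ln p_j$. These are the dual bounds of geometric programming [7]. The unit vectors $\mathbf p$ give the polyhedron of [22].

## 4 Computing with a Single Softmax

The gap in Theorem 1 is doubly exponentially small. We now show that such gaps occur, and that an arbitrary circuit can control their sign.

In this paper, a *posynomial* is a finite list of monomials $\mathbf X^{\mathbf a}$ with $\mathbf a\in\mathbb Z^d$, identified with their sum on $\mathbb R_{>0}^d$. All coefficients are 1. Thus $4/M$ denotes four copies of $1/M$ and counts as four terms. We write $\Lambda\subseteq S$ for containment with multiplicities. In the coordinates $x_i=\ln X_i$, a posynomial is convex, and each term is the exponential of one linear logit.

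**Theorem 3 (Circuit Values as Minima).** Given a bounded circuit with output $y\in[1,3]$, one can compute in polynomial time a posynomial $P$ and an integer $c\ge0$ with
$$\min P=c+y.$$
The exponents of $P$, and the logarithms of the coordinates of some minimizer, are polynomially bounded in absolute value.

*Proof Sketch.* The basic step replaces two copies of a posynomial ℓ by $M+\ell^2/M$, where $M$ is a new variable. This preserves the minimum and forces $M=\ell$ there. The square $\ell^2$ contains products of terms, so repeated steps evaluate a circuit in the *minimizer* while the *minimum* remains an integer.

To move the result into the minimum, we write $y$ as the optimum of a constrained geometric program with small Lagrange multipliers. We compute these multipliers in the minimizers of auxiliary posynomials. Their terms then cancel the negative terms of the Lagrangian, and what remains is a posynomial. The full proof is in Appendix A.3.

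For a small example, consider minimizing $H$ subject to $1/H\le2$. The optimum is 1/2 and the multiplier is 1/4. The basic step turns the constant 8 into $M+16/M$, whose terms $1/M$ have value 1/4 at the minimizer. Adding the Lagrangian $H+\frac1M(\frac1H-2)$ gives
$$H+M+\frac{14}{M}+\frac1{MH},$$
with minimum $8+\frac12$ at $(H,M)=(\frac12,4)$.

Together with Lemma 1, this lets us place the minimum next to a transcendental threshold (proof in Appendix A.4):

**Lemma 2 (Threshold Instances).** Fix δ. For each $m\ge2$ there are positive integers $r,R,d,n\le\mathrm{poly}(m)$, computable in time $\mathrm{poly}(m)$, with the following property. From any bounded circuit of size at most $m$ with output $\xi\in[-\frac14,\frac14]$, one can compute in time $\mathrm{poly}(m)$ a posynomial $P$ with $n$ terms, $d$ variables and exponents in $[-R,R]$ such that:

1. $|\min P-\rho e^r-\xi|\le\tau_m$, and the minimum is attained with all $|\ln X_i|\le R$;
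2. the first term of $P$ is 1;
3. $P=P'+h\,(M+4/M)$ for an integer $h\ge1$ and a variable $M$ that does not occur in $P'$.

For $P=\sum_{j=1}^n\mathbf X^{\mathbf a_j}$ we take $Y=[-R,R]^d$ and
$$f_1(\mathbf x)=(r,\ \mathbf a_1\cdot\mathbf x,\dots,\mathbf a_n\cdot\mathbf x),\qquad f_2(\mathbf x)=(-1,\ \mathbf a_1\cdot\mathbf x,\dots,\mathbf a_n\cdot\mathbf x).\tag{2}$$
Since $\mathbf a_1=0$, the NN $f_2$ always prefers class 2 to class 1. Any other class that is maximal for $f_1$ is also maximal for $f_2$. Hence the counterexamples of (2) are exactly the $\mathbf x\in Y$ with $P(e^{\mathbf x})\le\rho e^r$.

## 5 Size of Relaxations and Counterexamples

Choosing $\xi=\pm\tau_m$ shows that both parts of Theorem 2 are optimal up to the polynomial in the exponent (proof in Appendix A.5):

**Theorem 4 (Exponential Lower Bounds).** Fix a rational $\delta\in(1/2,1)$. For every $m$ there are

1. a true instance of size $\mathrm{poly}(m)$ for which every relaxation that proves it has size $2^{\Omega(m)}$;
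2. a false instance of size $\mathrm{poly}(m)$ for which every rational counterexample has $\Omega(2^m)$ bits.

In both instances the NNs are affine and differ in one bias. All weights, biases and bounds of the input box are integers of magnitude $\mathrm{poly}(m)$.

Thus a verifier that refines an explicit relaxation until it proves the property needs exponential time in the worst case, however it chooses its refinements. This remains so if it has an NP oracle for the resulting queries.

## 6 Complexity of δ-Top-1 Verification

A verifier could use more compact certificates, such as counterexamples described by circuits. The next result determines what such certificates can achieve (proof in Appendix A.6):

**Theorem 5 (Complexity of δ-Top-1).** Deciding δ-Top-1 equivalence is in $\mathsf{coNP}^{\mathsf{PosSLP}}$, with δ part of the input. For every fixed rational $\delta\in(1/2,1)$ it is $\mathsf{coNP}^{\mathsf{PosSLP}}$-hard under polynomial-time many-one reductions, even for NNs that differ in one output bias. For affine NNs it is PosSLP-hard.

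**Corollary 1.** δ-Top-1 equivalence is in PSPACE. It is in coNP if and only if PosSLP ∈ NP.

*Proof.* The first claim follows from PosSLP ∈ PSPACE. An integer $x$ is non-positive exactly when $1-x$ is positive. So PosSLP ∈ NP implies PosSLP ∈ NP ∩ coNP, and hence $\mathsf{NP}^{\mathsf{PosSLP}}=\mathsf{NP}$. The converse follows from hardness. ∎

**Limitations.** These are worst-case results for exact real semantics, and the hard instances have many classes. For two classes and fixed δ, each case compares a rational number with $\ln\rho$. Polynomial precision then suffices [16, Thm. 6], so the problem is in coNP. The additional difficulty also disappears if the verifier is granted a tolerance $2^{-\mathrm{poly}(N)}$ in δ, because counterexamples can then be rounded to polynomially many bits.

## 7 Conclusion

Linear constraints suffice to prove every true δ-Top-1 equivalence, but they may need exponentially many bits. A single softmax at the output raises the complexity of Top-1 equivalence from coNP to $\mathsf{coNP}^{\mathsf{PosSLP}}$. For verifiers that are to produce short certificates on all instances, this is a reason to make a tolerance in δ part of the specification.

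**Future Work.** We leave open whether the problem is in coNP for a fixed number $O\ge3$ of classes. Even when $Y$ is a point, this involves comparing $e^a+e^b$ with ρ for rationals $a,b$ given in binary.

## A Proofs

### A.1 Short Circuits for exp

*Proof of Lemma 1.* We first allow gates $a\mapsto a^{-1/2}$, which provide square roots and reciprocals of positive numbers. Call such a circuit *tame* if, on the stated input range, all gates have absolute value at most $2^p$ and all arguments of the new gates are at least $2^{-p}$, where $p=\mathrm{poly}(m)$.

**Step 1: a tame circuit for ln on $[2,8]$.** For $0<b_0\le a_0$, the iteration $a_{j+1}=(a_j+b_j)/2$, $b_{j+1}=\sqrt{a_jb_j}$ has a common limit $\mathrm{AG}(a_0,b_0)\in[b_j,a_j]$. It satisfies
$$a_{j+1}-b_{j+1}\le\min\Big\{\frac{a_j-b_j}2,\ \frac{(a_j-b_j)^2}{8b_j}\Big\}.$$
So if $2^{-O(m)}\le b_0\le a_0\le1$, then $O(m)$ steps give error $\tau_{2m}$. We use two classical formulas ([5, Thm. 7.2] and [6, 17]):
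$$\frac{\pi}{2\,\mathrm{AG}(1,\kappa)}=\ln\frac4\kappa+O(\kappa)\quad(0<\kappa\le\tfrac12),\qquad \pi=\frac{4\,\mathrm{AG}(1,2^{-1/2})^2}{1-\sum_{j\ge1}2^{j+1}(a_j^2-b_j^2)}.$$
In the second formula the iteration starts from $(1,2^{-1/2})$. Its denominator exceeds 0.9, so truncating it gives a tame circuit for π. With $\kappa_j=x^{-2^j}$, the first formula gives
$$\ln x=2^{-m-1}\pi\Big(\frac1{\mathrm{AG}(1,\kappa_{m+1})}-\frac1{\mathrm{AG}(1,\kappa_m)}\Big)+O(\tau_m).$$

To evaluate $\mathrm{AG}(1,\kappa_m)$ tamely, compute the $\kappa_j$ by squaring and write $b_j=\kappa_{m-j}\beta_j$ for $j\le m$. Then
$$a_0=\beta_0=1,\qquad a_{j+1}=\tfrac12(a_j+\kappa_{m-j}\beta_j),\qquad\beta_{j+1}=\sqrt{a_j\beta_j},$$
and $a_j,\beta_j\in[2^{-j},1]$. Since $b_m=\beta_m/x\ge2^{-m-3}$, we can finish with $O(m)$ ordinary steps. The same applies to $\kappa_{m+1}$. We obtain a tame circuit $\widetilde\ln$ with error $\eta=O(\tau_m)$, and we may assume $\eta\le10^{-3}$.

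**Step 2: inversion.** For $z\in[1,2]$ let $x_0=9/2$ and $x_{i+1}=x_i(1+z-\widetilde\ln\,x_i)$. Put $h_i=z-\ln x_i$, so that $|h_0|\le0.505$. As $0\le t-\ln(1+t)\le t^2$ for $|t|\le0.51$, induction gives
$$-\eta\le h_{i+1}\le h_i^2+3\eta\le0.26.$$
Hence all $x_i$ lie in $[2,8]$, and $|h_i|\le6\eta$ after $O(m)$ steps. Increasing $m$ by a constant gives a tame circuit for $e^z$ with error at most $\tau_m/2$.

**Step 3: removing the new gates.** For $a\in[2^{-p-1},2^{p+1}]$, iterate $y\leftarrow y(3-ay^2)/2$ from $y=2^{-p-1}$. The number $t=y\sqrt a\in(0,1]$ is mapped to $t'=t(3-t^2)/2\in[t,1]$. We have $t'\ge11t/8$ for $t\le1/2$, and always $1-t'\le\frac32(1-t)^2$. Thus $O(p+m')$ steps approximate $a^{-1/2}$ within $\tau_{m'}$, using values of magnitude $2^{O(p)}$.

Each of the $s$ gates of the tame circuit is $2^{O(p)}$-Lipschitz within distance $2^{-p-1}$ of its exact arguments. Replacing all new gates therefore changes each gate value by at most $2^{O(ps)}\tau_{m'}$. For a suitable $m'=\mathrm{poly}(m)$ this is below both $2^{-p-1}$ and $\tau_m/2$. ∎

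### A.2 Proofs on Completeness

*Proof of Theorem 1.* If no point of $U$ has all coordinates negative, then $v\ge1$, and $1-\rho\ge2^{-\mathrm{poly}(N)}$ gives the claim.

Otherwise let $v(s)=\min_{\mathbf u\in U}F(s\mathbf u)$ for $s>0$. This function is continuous, tends to $O-1>\rho$ as $s\to0$, and tends to 0 as $s\to\infty$. So $v(s_0)=\rho$ for some $s_0$. For $t\ge1$, the inequality $\sum_j a_j^t\le(\sum_j a_j)^t$ gives
$$v(ts)\le v(s)^t.\tag{3}$$
Since $\rho<1$, it follows that $v(s)<\rho$ for $s>s_0$ and $v(s)>\rho$ for $s<s_0$. Hence
$$\{\theta>1\mid v(\ln\theta)\le\rho\}=[e^{s_0},\infty).$$

Write $C=\{\mathbf x\mid A\mathbf x\le\mathbf b\}$ and $\mathbf u^{(k)}(\mathbf x)=(G\mathbf x+\mathbf g)/D$ on $C$, with integer data of $\mathrm{poly}(N)$ bits and $D>0$. Substituting $T=\theta^{1/D}$ and $X_i=T^{x_i}$, we see that the above set is defined by
$$\exists T>1\ \exists\mathbf X>0:\quad T^D=\theta\ \wedge\ \bigwedge_i\mathbf X^{A_i}\le T^{b_i}\ \wedge\ \sum_j\mathbf X^{G_j}T^{g_j}\le\rho .$$
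After clearing denominators, the polynomials have degree $2^{\mathrm{poly}(N)}$ and coefficients of $\mathrm{poly}(N)$ bits. By Proposition 1, the boundary point $e^{s_0}$ is a root of a nonzero integer polynomial whose degree and coefficient bit length are $2^{\mathrm{poly}(N)}$. Passing to an integer factor of degree $d$ multiplies the sum of absolute coefficients by at most $2^d$. So Proposition 2 yields $|e-e^{s_0}|\ge\tau_{\mathrm{poly}(N)}$, and consequently $|1-1/s_0|\ge\tau_{\mathrm{poly}(N)}$.

By (3), $v\le\rho^{1/s_0}<\rho$ if $s_0<1$, and $v\ge\rho^{1/s_0}>\rho$ if $s_0>1$. In both cases
$$|v-\rho|\ge|\rho^{1/s_0}-\rho|\ge\tfrac\rho2\min\{1,\ |1-1/s_0|\,|\ln\rho|\}\ge\tau_{\mathrm{poly}(N)}.\qquad∎$$

By Theorem 1 and the density of $C^\circ$ in $C$, **an instance is false if and only if some live case has $v\le\rho-\gamma$.**

*Proof of Theorem 2.* The vertices of each $C$ and their images have $\mathrm{poly}(N)$ bits, and $\ln F$ is 1-Lipschitz in the maximum norm.

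Suppose a live case has $v\le\rho-\gamma$. Write a preimage of the minimizer as a convex combination of at most $I+1$ vertices of $C$. Give a vertex in $C^\circ$ an additional weight $\tau_{\mathrm{poly}(N)}$, and round to convex weights of $2^{\mathrm{poly}(N)}$ bits, keeping that weight positive. The resulting point lies in $C^\circ$ and still has $F<\rho$.

Now suppose the instance is true. By Jensen's inequality, $\ln F(\mathbf u)\ge\mathbf p\cdot\mathbf u+\mathrm{Ent}(\mathbf p)$, so (1) holds on $K$. Consider a live case with minimizer $\mathbf u^*$, and let $p_j^*=e^{u_j^*}/v$. First-order optimality and $v\ge\rho+\gamma$ give, for all $\mathbf u\in U$,
$$\mathbf p^*\cdot\mathbf u+\mathrm{Ent}(\mathbf p^*)\ \ge\ \mathbf p^*\cdot\mathbf u^*+\mathrm{Ent}(\mathbf p^*)=\ln v\ \ge\ \ln\rho+\gamma/2.$$
Entropy is Hölder continuous. We can therefore round $\mathbf p^*$ to a probability vector $\mathbf p$ with $2^{\mathrm{poly}(N)}$ bits while changing the left side by at most $\gamma/4$ on $U$. Round the right side of (1) up by at most $\gamma/8$. The resulting rational halfspace contains $K$ and misses $U$. Intersecting these halfspaces over the at most $2^{\mathrm{poly}(N)}$ live cases gives the relaxation. ∎

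### A.3 Proofs on Circuit Values

We first rewrite a bounded circuit so that it uses no subtraction and all its intermediate values lie in $[\frac14,\frac34]$. Signs $\alpha,\beta,\sigma$ range over $\{+1,-1\}$.

**Lemma 3 (Normal Form).** Let a bounded circuit with $s$ gates and output $y$ be given, together with $L\ge0$ in unary. One can compute in polynomial time a dyadic number $q$ and, for each node $t=1,\dots,s$, predecessors $a,b\in\{0,\dots,t-1\}$ and dyadic numbers $\theta_{t\alpha\beta}^\sigma\in[\frac14,\frac34]$ with $\theta^+_{t\alpha\beta}+\theta^-_{t\alpha\beta}=1$, such that the numbers
$$p_0^\sigma=\tfrac12,\qquad p_t^\sigma=\sum_{\alpha,\beta}\theta^\sigma_{t\alpha\beta}\,p_a^\alpha p_b^\beta\tag{4}$$
satisfy $y=q+2^{-L}p_s^+$. In particular, $p_t^++p_t^-=1$ and $p_t^\sigma\in[\frac14,\frac34]$.

The number of nodes does not depend on $L$. We use this twice below.

*Proof.* Let $v_1,\dots,v_s$ be the gate values. Let Γ be the least power of two with $\Gamma\ge8B+10$, and put $\varepsilon_t=2^{-L-1}\Gamma^{t-s}$ for $0\le t\le s$. In fixed-point evaluation, errors grow by a factor $O(B+1)$ per gate. So we can compute dyadic $q_t$ with $|v_t-q_t|\le\varepsilon_0$ in polynomial time.

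Define $w_t$ by $v_t=q_t+\varepsilon_tw_t$, and set $w_0=0$. For a product gate $v_t=v_av_b$ we have
$$w_t=\frac{q_aq_b-q_t}{\varepsilon_t}+\frac{q_b\varepsilon_a}{\varepsilon_t}w_a+\frac{q_a\varepsilon_b}{\varepsilon_t}w_b+\frac{\varepsilon_a\varepsilon_b}{\varepsilon_t}w_aw_b=:g_t(w_a,w_b).$$
The four coefficients are dyadic, and their absolute values sum to at most $(4B+5)/\Gamma\le\frac12$. Sums and differences give an affine $g_t$ with the same bound. Constant gates give a constant $g_t$, for which we take $a=b=0$.

Put $p_t^\sigma=(1+\sigma w_t)/2$ and $\theta^\sigma_{t\alpha\beta}=(1+\sigma g_t(\alpha,\beta))/2$. Since $g_t$ is affine in each argument, $g_t(w_a,w_b)=\sum_{\alpha,\beta}g_t(\alpha,\beta)p_a^\alpha p_b^\beta$, which gives (4). Finally take $q=q_s-2^{-L-1}$. ∎

**Lemma 4 (Circuit Values in the Minimizer).** Let $b_0$ be given in unary, together with a bounded circuit with output $\lambda\in[2^{-b_0},b_0]$. One can compute in polynomial time posynomials $\Lambda\subseteq S$ and an integer $c$ such that some minimizer $\mathbf Z^*$ of $S$ satisfies
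$$S(\mathbf Z^*)=c,\qquad\Lambda(\mathbf Z^*)=\lambda.$$
All exponents are $O(1)$, and all $|\ln Z_i^*|$ are polynomially bounded.

*Proof.* We maintain a posynomial $S$ and a minimizer $\mathbf Z^*$. The *value* of an expression means its value at $\mathbf Z^*$. We add copies of the monomial 1 whenever needed, and $c$ counts them. All other changes are instances of the first operation below.

*Exchange.* Let ℓ be a nonempty posynomial with $2J\ell\subseteq S$. The exchange of ℓ with multiplicity $J$ replaces these terms by $J(M+\ell^2/M)$, where $M$ is a new variable. This adds $J(M-\ell)^2/M\ge0$ to the function $S$. So the minimum is unchanged, and $M=\ell(\mathbf Z^*)$ extends the minimizer.

*Divide.* Suppose we have $16J$ copies of a monomial $A$ of value $w$. Exchange $8A$ with multiplicity $J$. This produces $64J$ copies of $A^2/M$, which has value $w/8$. Exchange that monomial with multiplicity $32J$. We now have $32J$ copies of a new variable of value $w/8$.

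*Scale.* Let $J$ be a power of two and let $0<\omega<J^{-3}$ be dyadic. From 16 copies of a monomial of value $w$, we obtain $J$ copies of a variable of value $\omega w$ as follows. Apply Divide $\log_2(2J)$ times, always to all copies just produced. This gives $32J$ copies of a variable $A_0$ of value $w/(8J^3)$. From then on, apply Divide to only half of the latest copies and keep the other half. This leaves at least $16J$ copies of each of as many variables $A_j$ as we need, where $A_j$ has value $8^{-j}w/(8J^3)$. Write $8J^3\omega=\sum_{j\ge0}d_j8^{-j}$ with finitely many digits $d_j\in\{0,\dots,7\}$. Exchange $\sum_jd_jA_j$ with multiplicity $J$, which uses at most $14J$ copies of each $A_j$.

Now let $s$ be the number of gates. Let $J$ be the least power of two with $J\ge64s+16$, and put $\mu_t=(16J^3)^{-t-1}$. Apply Lemma 3 with the least $L$ such that $2^{-L}<\min\{2^{-b_0},\mu_s\}$. Then $\lambda=q+2^{-L}p_s^+$ with $0<q\le b_0$.

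For $t=0,\dots,s$ we produce $J$ copies of each of two variables $V_t^\pm$ with values $\mu_tp_t^\pm$. For $t=0$, scale copies of 1 by $\mu_0/2$. For a node $t\ge1$ with predecessors $a,b$, proceed in three steps.

1. Exchange $V_a^++V_a^-+V_b^++V_b^-$ with multiplicity 16. The new variable $M$ has value $\mu_a+\mu_b$. For each pair $(\alpha,\beta)$, the cross terms of the square supply 32 copies of $V_a^\alpha V_b^\beta/M$. This also holds if $a=b$.
2. For each σ, scale 16 of these 32 copies by $\omega=\theta^\sigma_{t\alpha\beta}\,\mu_t(1/\mu_a+1/\mu_b)$. Since $\omega\le\frac{3}{32J^3}<(2J)^{-3}$, we can produce $2J$ copies of a variable of value $\mu_t\theta^\sigma_{t\alpha\beta}p_a^\alpha p_b^\beta$.
3. For each σ, exchange the sum of these four variables with multiplicity $J$. By (4), this gives $J$ copies of a variable $V_t^\sigma$ of value $\mu_tp_t^\sigma$.

Each occurrence of a node as a predecessor consumes 32 copies of its variables, and there are at most $2s$ occurrences. So at least 16 copies always remain.

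Finally, scale $V_s^+$ by $2^{-L}/\mu_s<1$ to get one term of value $2^{-L}p_s^+$. If the fractional part of $q$ is nonzero, scale copies of 1 to get one term with that value. Let Λ consist of these terms and $\lfloor q\rfloor$ copies of 1.

There are polynomially many exchanges, and each adds polynomially many terms. Only variables, the constant 1 and the monomials of step 1 are passed to Divide, so all exponents are $O(1)$. The values of the new variables listed above all lie in $[2^{-\mathrm{poly}},c]$. ∎

*Proof of Theorem 3.* Apply Lemma 3 with $L=2s$, so that $y=q+4^{-s}p_s^+$ with $0<q<3$. Delete the nodes on which node $s$ does not depend. Let $i=(t,\sigma)$ range over the remaining pairs other than $(s,-)$, and introduce variables $X_i$ and $H$.

For a positive dyadic number $\theta$, let $\theta[H]$ be its integer part plus its binary fraction with each $2^{-j}$ replaced by $H^j$. This posynomial has value θ and derivative at most 4 at $H=\frac12$. Define
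$$\ell_{0,\sigma}=H,\qquad\ell_{t,\sigma}=\sum_{\alpha,\beta}\theta^\sigma_{t\alpha\beta}[H]\,X_{a,\alpha}X_{b,\beta},\qquad\Psi=q[H]+H^{2s}X_{s,+}.$$
At the *base point* $X_{t,\sigma}=p_t^\sigma$, $H=\frac12$, we have $\ell_i=X_i$ and $\Psi=y$.

**The multipliers.** With all derivatives taken at the base point, define by backward recursion
$$d_i=\frac{\partial\Psi}{\partial X_i}+\sum_{i'}d_{i'}\frac{\partial\ell_{i'}}{\partial X_i},\qquad d_H=\frac{\partial\Psi}{\partial H}+\sum_id_i\frac{\partial\ell_i}{\partial H}.$$
Put $\lambda_{t,\sigma}=p_t^\sigma d_{t,\sigma}$ and $\lambda_H=d_H/4$. The Lagrangian
$$\Psi+\sum_i\lambda_i\Big(\frac{\ell_i}{X_i}-1\Big)+\lambda_H\Big(\frac1H-2\Big)\tag{5}$$
has partial derivatives $d_i-\lambda_i/X_i=0$ and $d_H-4\lambda_H=0$ at the base point.

We bound the multipliers. All derivatives in the recursion are nonnegative, and $d_{s,+}=4^{-s}$. For each later node $t'$ we have $\sum_{\sigma'}\partial\ell_{t',\sigma'}/\partial X_{t,\sigma}\le2$. By induction, $d_{t,\sigma}\le3^{s-t}4^{-s}\le1$. If $t$ is a predecessor of $t'$, then $\partial\ell_{t',+}/\partial X_{t,\sigma}\ge\frac14$. Following a path to node $s$ gives $d_{t,\sigma}\ge4^{-2s}$. Moreover, $d_{0,+}\le d_H\le5+4(2s+1)$.

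Thus all multipliers lie in $[2^{-b_0},b_0]$ for $b_0=4s+3$. Equation (4) and the backward recursion give bounded circuits of polynomial size for them. Lemma 4 therefore provides $\Lambda_i\subseteq S_i$ and $\Lambda_H\subseteq S_H$, with integer minima $c_i$ and $c_H$. We place these posynomials on disjoint sets of new variables.

**The posynomial.** Let
$$P=\Psi+\sum_i\Big[S_i+\Lambda_i\Big(\frac{\ell_i}{X_i}-1\Big)\Big]+\Big[2S_H+\Lambda_H\Big(\frac1H-2\Big)\Big].$$
All negative terms cancel, because $\Lambda_i\subseteq S_i$ and $2\Lambda_H\subseteq2S_H$. So $P$ is a posynomial with polynomially many terms.

Consider the point formed by the base point and the minimizers from Lemma 4. There the gradients of the $S_i$ and of $S_H$ vanish, and so do all the round brackets. Hence the derivatives of $P$ in the new variables are zero. Its derivatives in $X_i$ and $H$ are those of (5), so they are zero too. Since $P$ is convex in logarithmic coordinates, this point is a global minimizer, and
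$$\min P=y+\sum_ic_i+2c_H.$$
The bounds on exponents and coordinates follow from Lemmas 3 and 4. ∎

### A.4 Proof on Threshold Instances

*Proof of Lemma 2.* For $r\ge1$, approximate $\rho e^r$ within 0.1 to find an integer $c_r$ with $\rho e^r-c_r\in[1.4,2.6]$. Lemma 1 gives bounded circuits approximating $e$, and Step 3 of its proof gives bounded circuits approximating ρ. Combining them with the given circuit, we obtain a bounded circuit of size $\mathrm{poly}(m+r)$ whose output $y$ satisfies
$$|y-(\rho e^r-c_r+\xi)|\le\tau_m.$$
In particular $y\in[1,3]$. Theorem 3 gives $P_0$ with $\min P_0=c+y$.

Let $T=T(m+r)\ge2$ be a fixed integer polynomial that bounds the number of terms and variables of $P_0$, its exponents, and the logarithms of the coordinates of its minimizer. Choose the least $r$ with $\rho2^r\ge10\,T(m+r)$. Then $r=O(\log m)$, so $10T-3\le c_r\le\mathrm{poly}(m)$.

Let $n_0$ be the number of terms of $P_0$. Evaluating at $\mathbf X=\mathbf 1$ shows $0\le c\le n_0\le T$. Put
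$$h=T+1-n_0+c\in[1,T+1],\qquad j=c_r-c-4h\ge5T-7\ge1,$$
and let $P=j+P_0+h(M+4/M)$ with a new variable $M$. Then
$$\min P=j+c+y+4h=c_r+y.$$
The number of terms is $n=j+n_0+5h=c_r+T+1$, which depends only on $m$. Take $R=T$, and add unused variables to reach $d=T+1$. ∎

### A.5 Proof of the Size Lower Bounds

*Proof of Theorem 4.* Repeated squaring gives bounded circuits for $\xi=\pm\tau_m$. Apply Lemma 2 with a parameter $m'=\mathrm{poly}(m)$ that bounds their size and satisfies $m'\ge m+1$. Then $\tau_{m'}\le\tau_m/4$. Form the instance (2), and let $\mathbf x^*\in Y$ minimize $P(e^{\mathbf x})$. Its coordinate for $M$ is $x_M^*=\ln2$.

*Part 1.* For $\xi=\tau_m$ we have $0<\min P-\rho e^r\le2\tau_m$, so the instance is true. Suppose a relaxation of size $S$ proves it.

Let $\mathbf e$ be the unit vector for a logit that belongs to a term $M$, and let $t_0=2\tau_m\le\frac12$. Lowering that logit by $t_0$ at $\mathbf x^*$ decreases the sum of the terms by $2(1-e^{-t_0})\ge t_0$. The lowered logit $\ln2-t_0$ still lies in $[-R,R]$. Therefore
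$$\mathbf u^{(1)}(\mathbf x^*)-t_0\mathbf e\in K\cap\mathcal B_1\subseteq Q_1.$$

Choose a witness $\mathbf w$ for this membership, and let ψ be the conjunction of the inequalities of $\varphi_1$ that hold there. As $\varphi_1$ uses only ∧ and ∨, ψ implies $\varphi_1$. Consider the linear program
$$\min\ t\quad\text{s.t.}\quad\mathbf x\in Y,\quad t\ge0,\quad\psi\big(\mathbf u^{(1)}(\mathbf x)-t\mathbf e,\ \mathbf w\big)$$
in the variables $\mathbf x,\mathbf w,t$. Its optimum is attained and is at most $t_0$. The optimum is not 0, because the relaxation proves the instance and $f_2$ always prefers class 2 to class 1. A positive optimum of a rational linear program of this size is at least $2^{-\mathrm{poly}(S+m)}$. Hence $\mathrm{poly}(S+m)\ge2^m-1$, that is, $S=2^{\Omega(m)}$.

*Part 2.* For $\xi=-\tau_m$ we have $0<\rho e^r-\min P\le2\tau_m$, so the instance is false. Since $M$ does not occur in $P'$, every counterexample satisfies
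$$2\tau_m\ge e^{x_M}+4e^{-x_M}-4=4\big(\cosh(x_M-\ln2)-1\big)\ge2(x_M-\ln2)^2.$$
Thus $|x_M-\ln2|\le\tau_{m-1}$. If $x_M=a/b$ in lowest terms, Proposition 2 gives $\log_2\max\{3,|a|+|b|\}\ge2^{m-1}/151000$. ∎

### A.6 Proofs on Complexity

We prove Theorem 5 by showing that the false instances form an $\mathsf{NP}^{\mathsf{PosSLP}}$-complete language. All norms are maximum norms.

**Membership.** Choose $p=\mathrm{poly}(N)$ such that $\|\mathbf u\|\le2^p-1$ on every $U$. For $|u|\le2^p$ let
$$\tilde E(u)=\Big(\frac{E_m(3/2+2^{-p-1}u)}{E_m(3/2)}\Big)^{2^{p+1}}.$$
This is a circuit with division of size $\mathrm{poly}(m+p)$. It satisfies $\tilde E(u)=e^{u+\eta}$ with $|\eta|\le\eta_0:=2^{p+2}\tau_m$. We take $m=\mathrm{poly}(N)$ large enough for the estimates below, and in particular $\eta_0\le\gamma/8$.

The algorithm guesses a case and checks by linear programming that it is live. It then guesses circuits with division, of polynomial size, for the coordinates of a point $\mathbf x$. Using the oracle, it checks that no division by zero occurs, that $\mathbf x\in C$, and that
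$$\sum_j\tilde E\big(u_j^{(k)}(\mathbf x)\big)\le\rho-\gamma/2.$$
If all checks succeed, then $v<\rho$ and the instance is false.

Conversely, a false instance has a live case with $v\le\rho-\gamma$. It suffices to show that some $\mathbf x\in C$ with $F(\mathbf u^{(k)}(\mathbf x))\le v+\gamma/4$ has small circuits.

By Carathéodory's theorem, the minimizer $\mathbf u^*$ is a strictly positive convex combination of affinely independent points $\mathbf u_0,\dots,\mathbf u_l$ that are images of vertices $\mathbf x_0,\dots,\mathbf x_l$ of $C$. If $l=0$, take $\mathbf x=\mathbf x_0$. Otherwise let $W$ have the columns $\mathbf u_i-\mathbf u_0$, and write $\mathbf u^*=\mathbf u_0+W\boldsymbol\lambda^*$. Optimality in the relative interior of the simplex gives $W^{\mathsf T}e^{\mathbf u^*}=0$, where exponentials act componentwise.

For a positive diagonal matrix $D$ let $G_D=(W^{\mathsf T}DW)^{-1}W^{\mathsf T}D$. By Cramer's rule and the Cauchy-Binet formula, $G_D\mathbf b$ is a convex combination of the vectors $W_J^{-1}\mathbf b_J$. Here $J$ ranges over the row sets of nonsingular $l\times l$ submatrices, and the weights are proportional to $\det(W_J)^2\prod_{j\in J}D_{jj}$. Hence $\|G_D\|\le2^{\mathrm{poly}(N)}$ independently of $D$ (compare [23]).

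Consider the approximate Newton step
$$\boldsymbol\lambda'=\boldsymbol\lambda-G_D\mathbf 1,\qquad D=\mathrm{diag}\,\tilde E(\mathbf u_0+W\boldsymbol\lambda).$$
Gaussian elimination performs it with a circuit of polynomial size. With $\mathbf h=W(\boldsymbol\lambda-\boldsymbol\lambda^*)$ we have $D=\mathrm{diag}\,e^{\mathbf u^*+\mathbf h+\boldsymbol\eta}$, where $\|\boldsymbol\eta\|\le\eta_0$. Thus $G_De^{-\mathbf h-\boldsymbol\eta}=0$ and $G_D\mathbf h=\boldsymbol\lambda-\boldsymbol\lambda^*$, which gives
$$\boldsymbol\lambda'-\boldsymbol\lambda^*=G_D\big(e^{-\mathbf h-\boldsymbol\eta}-\mathbf 1+\mathbf h\big).$$
Since $|e^{-t}-1+t|\le t^2$ for $|t|\le1$, there is a $\chi=2^{\mathrm{poly}(N)}$, independent of $m$, such that
$$\|\boldsymbol\lambda'-\boldsymbol\lambda^*\|\le\chi\big(\|\boldsymbol\lambda-\boldsymbol\lambda^*\|^2+\eta_0\big)\quad\text{whenever }\|\boldsymbol\lambda-\boldsymbol\lambda^*\|\le\frac1{4\chi}.$$

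Start from $\boldsymbol\lambda^*$ rounded to polynomially many bits. After $m$ steps the error is at most $2\chi\eta_0$. In the weights $(1-\sum_i\lambda_i,\lambda_1,\dots,\lambda_l)$, replace negative entries by 0 and renormalize. The corresponding combination of $\mathbf x_0,\dots,\mathbf x_l$ lies in $C$ and has circuits of polynomial size. Its image is within $2^{\mathrm{poly}(N)}\tau_m$ of $\mathbf u^*$, which suffices for large $m=\mathrm{poly}(N)$.

**Hardness.** Fix δ, a nondeterministic polynomial-time machine with a PosSLP oracle, and an input word. Let $\mathbf y\in\{0,1\}^l$ encode the machine's choices and guessed oracle answers.

*Step 1: one integer for each $\mathbf y$.* We merge the oracle queries using the scaled Newton iteration for the sign function [10, Ch. 5]. A reduction of an oracle computation to one PosSLP instance also appears in [15].

Simulate the run described by $\mathbf y$. For a query with value $x$, record a circuit for $2x-1$ if the guessed answer is yes, and for $1-2x$ otherwise. Also record 1 if the run accepts and $-1$ if it rejects. We obtain nonzero integers $z_1,\dots,z_h$, all of which are positive exactly when the run is correct and accepting.

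Let $R_j=2^{2^j}$, and choose a polynomially bounded $j_0$ with all $|z_i|\le R_{j_0}$. For $j=j_0,\dots,1$ apply
$$z\leftarrow\frac{z+R_j/z}{2R_{j-1}}$$
to each $z_i$. This preserves signs and maps $1\le|z|\le R_j$ into $1\le|z|\le R_{j-1}$. Then apply $z\leftarrow(z+1/z)/2$ a further $h$ times. Each application at least halves $|z|-1$, so now $1\le|z_i|\le1+1/h$.

The number $\sum_iz_i-h+\frac12$ is positive if all $z_i$ are positive, and negative otherwise. The product of its tracked numerator and denominator is a nonzero integer with the same sign, given by a division-free circuit over the constant 1.

*Step 2: one posynomial for each $\mathbf y$.* Let $v_1,\dots,v_s$ be the gate values of that circuit, so that $|v_t|\le1/\tau_t$. The numbers $\hat v_t=\tau_tv_t\in[-1,1]$ satisfy
$$\hat v_t=\frac{\tau_t}{\tau_a}\hat v_a\pm\frac{\tau_t}{\tau_b}\hat v_b\qquad\text{or}\qquad\hat v_t=\frac{\tau_t}{\tau_a\tau_b}\hat v_a\hat v_b.$$
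All the factors are powers of $\frac12$ with nonnegative exponents of $O(s)$ bits, and can be computed by repeated squaring. We thus get a bounded circuit for $\xi=-\hat v_s/4$, where $\tau_s/4\le|\xi|\le\frac14$.

Apply Lemma 2 with one polynomially bounded $m$ that exceeds both the circuit size and $s+2$ for all $\mathbf y$. Then $\tau_m<|\xi|$. We obtain posynomials $P_{\mathbf y}=\sum_j\mathbf X^{\mathbf a_j(\mathbf y)}$ with common parameters $r,R,d,n$, such that
$$\min_{\mathbf x\in[-R,R]^d}P_{\mathbf y}(e^{\mathbf x})\le\rho e^r\iff\mathbf y\text{ describes a correct accepting run}.\tag{6}$$
For a single PosSLP query, the instance (2) already proves the claim about affine NNs, since PosSLP reduces to its complement.

*Step 3: selecting $\mathbf y$ with ReLUs.* The NNs have inputs $(\mathbf x,\boldsymbol\zeta)\in[-R,R]^d\times[-1,2]^l$. They compute
$$y_i=\mathrm{ReLU}(\zeta_i)-\mathrm{ReLU}(\zeta_i-1),\qquad g=\sum_i\big(3-|2\zeta_i-1|\big)\ge0.$$
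Every Boolean $\mathbf y$ is attained with $g=0$. If $\mathbf y$ is not Boolean, then $g>2$.

For Boolean $\mathbf y$, the bits of the numbers $a_{ji}(\mathbf y)+R$ are computable in polynomial time. We construct a Boolean circuit for them and simulate it with ReLUs. A bit β is multiplied with $x_i\in[-R,R]$ by
$$\beta x_i=\mathrm{ReLU}\big(x_i+R-2R(1-\beta)\big)-R\beta.$$
So a ReLU NN of polynomial size computes all $\mathbf a_j(\mathbf y)\cdot\mathbf x$ whenever $\mathbf y$ is Boolean. Let
$$f_1=\big(r-rg,\ 0,\ \mathbf a_2(\mathbf y)\cdot\mathbf x,\dots,\mathbf a_n(\mathbf y)\cdot\mathbf x\big),$$
and obtain $f_2$ by lowering the first output bias by $r+1$.

As for (2), the counterexamples are exactly the inputs at which $f_1$ gives class 1 confidence at least δ. If $\mathbf y$ is not Boolean, the first logit is negative and the second is 0, so that confidence is below 1/2. If $\mathbf y$ is Boolean, the condition reads $P_{\mathbf y}(e^{\mathbf x})\le\rho e^{r-rg}$, which is weakest at $g=0$. By (6), a counterexample exists exactly when the machine accepts. ∎
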